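# On the Limits of Adaptive Node Sampling in Diffusion LMS Networks with Long Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error of a diffusion least-mean-squares network can be lowered by deciding which nodes adapt, without changing the step size. We consider a fixed network, temporally independent white Gaussian regressors of length $M\to\infty$, and a step size $\alpha/M$. The first class of rules may know the whole past and the current errors, but not the current regressors. For symmetric sub-Gaussian noise and all but countably many $\alpha$, we find the exact error floor of this class and show that it holds for exponentially many iterations. Under Gaussian noise, random sampling of the best node already attains it. The second class sees all current regressors and errors and keeps $M^b$ bits of memory, $0<b<1$. If the noise is Gaussian with equal power at all nodes and the unknown system has a uniformly random direction, then $M^{(5-3b)/2+o(1)}$ iterations are necessary and sufficient to go a fixed amount below the floor. If two nodes have different Gaussian noise powers, a time-varying rule with no memory reaches any fixed accuracy in $O(M)$ iterations, with probability tending to one.

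## I. Introduction

A diffusion network estimates a parameter vector by alternating two operations. Each node corrects its estimate with a new measurement and then averages the result with those of its neighbors [1], [2]. Measuring and adapting consume resources, so many algorithms skip some of the corrections. The decision may be random, or it may depend on past errors [3] or on the current error [4], [5].

Tiglea, Candido, and Silva [6] studied the random case for the diffusion least-mean-squares (dLMS) algorithm. They found that, at a fixed step size, sampling less often slows convergence but slightly lowers the steady-state Network Mean-Square Deviation (NMSD) of a cooperative network. They suggested that better sampling mechanisms could keep this gain without the loss of speed.

### A. Motivation

Random sampling ignores the data. If it can lower the error, one may expect a rule that inspects the data to lower it much more. Such a rule could reject noisy measurements, coordinate the nodes, or stop when the estimates happen to be good.

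Analyzing mechanisms one at a time cannot show how much there is to gain. This requires a bound that holds for all of them, including nonlinear, time-varying, and centrally coordinated rules. We obtain such bounds for long filters, together with rules that attain them.

### B. Relations with Other Works and Major Contributions

The closest work is [6]. Networks in which some nodes never adapt were studied in [7], and randomly asynchronous networks in [8]. In these analyses the sampling does not depend on the data. The works [3]–[5], [9] analyze particular data-dependent rules. For a single long filter, [10] optimizes over memoryless error nonlinearities, and the score function that appears there also appears in our floor. High-dimensional data selection is studied in [11], and [12] optimizes selection schedules for online active learning through limiting differential equations.

Tradeoffs between memory and samples were established for parity learning in [13] and for linear regression in [14]. Those results limit the memory of the whole learner. Here the filters store real vectors with unlimited precision, and only the mechanism that selects their data is limited. We are not aware of an earlier tradeoff for this problem.

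Under the assumptions of Sec. III, our contributions are the following.

- We find the error floor of all rules that do not see the current regressors, except possibly at countably many normalized step sizes. Under Gaussian noise, such rules do no better than random sampling of the best node (Result 1).
- For rules that see the regressors, under Gaussian noise of equal power, we find the sharp exponent of the tradeoff between memory and the time needed to go below that floor (Result 2).
- We show that this tradeoff disappears when two Gaussian noise powers differ (Result 3).

We borrow the network centroid from [15], Tweedie's formula [16], and Meyer's inequality [17]. We also use the known principle that a short message carries little information about the direction of a sub-Gaussian vector (see, e.g., [18]). The main new tool is a potential function in which the term that a sampler can manipulate cancels.

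### C. Organization of the Paper and Notation

Sec. II defines the samplers. Sec. III explains and states the results, Sec. IV compares their costs, and Sec. V concludes. The proofs are in the appendices.

**Notation.** Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $1\{\cdot\}$ for an indicator. The $\mathcal N(0,D)$ density is $\varphi_D$, and $\varphi=\varphi_1$. The letter $K$ denotes a positive constant that may change between occurrences and does not depend on $M$, the iteration, or the sampler. We write $X\lesssim Y$ for $X\le K(\ln M)^KY$. A quantity is *negligible* if it is $O(M^{-A})$ for every $A$. Estimates are meant for sufficiently large $M$.

## II. Problem Formulation

Node $k\in\{1,\dots,V\}$ observes $\mathbf u_k(n)\in\mathbb R^M$ and $d_k(n)=\mathbf u_k^{\rm T}(n)\mathbf w^{\rm o}+v_k(n)$. The sampled adapt-then-combine dLMS algorithm is

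$$
\begin{aligned}
\boldsymbol\psi_k(n)&=\mathbf w_k(n-1)+\mu\,\zeta_k(n)\,e_k(n)\,\mathbf u_k(n),\\
\mathbf w_k(n)&=\textstyle\sum_i c_{ik}\boldsymbol\psi_i(n),
\end{aligned}\tag{1}
$$

where $e_k(n)=d_k(n)-\mathbf u_k^{\rm T}(n)\mathbf w_k(n-1)$ and $\zeta_k(n)\in\{0,1\}$. A *sampler* chooses all the $\zeta_k(n)$. It may know the model parameters and use a random seed that is independent of $\mathbf w^{\rm o}$ and of the regressors and noises. Let $\mathcal F_n$ be generated by the seed, $\mathbf w^{\rm o}$, and all data up to time $n$.

A sampler is **regressor-blind** if its decisions at time $n$ depend only on $\mathcal F_{n-1}$ and $e_1(n),\dots,e_V(n)$. It has unlimited memory and may even know $\mathbf w^{\rm o}$. This class contains every rule that decides before measuring and every rule that censors according to the errors.

A **$B$-bit sampler** has a state $m(n)$ with at most $2^B$ values and a fixed initial value, and obeys

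$$
\big(\zeta_1(n),\dots,\zeta_V(n),m(n)\big)=F_n\big(m(n-1),\{\mathbf u_k(n),e_k(n)\}_{k=1}^V\big).\tag{2}
$$

The measurable maps $F_n$ are arbitrary and may depend on the seed. Thus the clock, the seed, and computation are free. This sampler does not read the estimates $\mathbf w_k$ or the signals $d_k$ directly.

Let $\mathbf x_k(n)=\mathbf w^{\rm o}-\mathbf w_k(n)$, so that $\mathrm{NMSD}(n)=V^{-1}\sum_k{\rm E}\|\mathbf x_k(n)\|^2$. For a fixed level $\tau>0$, define

$$
T(\tau)=\inf\{n:\ \min_k\|\mathbf x_k(n)\|^2\le\tau\}.\tag{3}
$$

If $\Pr\{T(\tau)\le N\}\to0$, then $\mathrm{NMSD}(n)\ge\tau-o(1)$ uniformly over $n\le N$.

We say that a sampler **reaches $\tau$ within $N$ iterations** if, with probability tending to one, $\max_k\|\mathbf x_k(n)\|^2\le\tau$ for all $n\ge N$. It suffices to attain this level once and then stop sampling, because combining cannot increase $\max_k\|\mathbf x_k\|$.

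## III. Theoretical Analysis

We let $M\to\infty$ with all other model parameters fixed, under the following assumptions.

- **A1.** The matrix $\mathbf C=[c_{ik}]$ is left-stochastic and primitive. Its Perron vector satisfies $\mathbf C\boldsymbol\pi=\boldsymbol\pi$, $\pi_k>0$, and $\sum_k\pi_k=1$. A single filter, $V=1$, is allowed.
- **A2.** The regressors are $\mathcal N(\mathbf 0,\mathbf I_M)$ and independent across nodes and time.
- **A3.** The noises are independent across nodes and time and independent of the regressors. At node $k$ they have a fixed symmetric sub-Gaussian law with variance $\sigma_k^2>0$.
- **A4.** The step size is $\mu=\alpha/M$, with $0<\alpha\pi_k<2$ for every $k$.
- **A5.** The initial estimates are zero. The vector $\mathbf w^{\rm o}$ is uniform on the sphere $\|\mathbf w^{\rm o}\|^2=D_0$ and independent of the regressors and noises. Moreover, $D_0>\chi$, where

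$$
\boxed{\ \chi=\min_k\chi_k,\qquad \chi_k=\frac{\alpha\pi_k\sigma_k^2}{2-\alpha\pi_k}.\ }\tag{4}
$$

Assumption A2 makes the independence hypothesis of [6] exact, and it excludes tapped delay lines.

The centroid $\bar{\mathbf x}=\sum_k\pi_k\mathbf x_k$ obeys

$$
\bar{\mathbf x}(n)=\bar{\mathbf x}(n-1)+\boldsymbol\Delta(n),\qquad
\boldsymbol\Delta=-\mu\sum_k\pi_k\zeta_ke_k\mathbf u_k.\tag{5}
$$

Appendix A shows that the nodes stay close to it under every sampler. We therefore study $D(n)=\|\bar{\mathbf x}(n)\|^2$. The approximate relations in this section only explain the results; the appendices control all the error terms.

### A. The Regressor-Blind Case

For $a\sim\mathcal N(0,D)$ independent of $v_k$, let

$$
g_k(D,e)=\frac{{\rm E}\{a\mid a+v_k=e\}}{e},\qquad \gamma_k(D)=\sup_{e\ne0}g_k(D,e).\tag{6}
$$

Thus $g_k$ is the expected share of the error that is due to the weights rather than to the noise. An update at node $k$ with error $e$ changes $D$, on average, by approximately

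$$
-\mu\pi_ke^2\,[\,2g_k(D,e)-\alpha\pi_k\,].
$$

Progress is possible while some node and some error value make the bracket positive. This suggests defining, with $\sup\emptyset=0$,

$$
\begin{aligned}
\chi_-&=\sup\{D>0:\ 2\gamma_k(D)<\alpha\pi_k\ \text{for all }k\},\\
\chi_+&=\sup\{D>0:\ 2\gamma_k(D)\le\alpha\pi_k\ \text{for all }k\}.
\end{aligned}\tag{7}
$$

For Gaussian noise, $g_k(D,e)=D/(D+\sigma_k^2)$ does not depend on $e$. Selecting the errors then changes the size of the drift but cannot change its sign.

**Result 1 (Regressor-blind samplers).** *Assume A1–A5.*

*(a) If $0<\tau<\chi_-$, there is $\kappa_0>0$ such that, for large $M$, every regressor-blind sampler satisfies*
$$\Pr\{T(\tau)\le e^{\kappa_0M}\}\le e^{-\kappa_0M}.$$

*(b) If $\tau>\chi_+$, a sampler that sees only the errors reaches $\tau$ within $O(M)$ iterations.*

*(c) We have $\chi_-\le\chi_+\le\chi$, and $\chi_-=\chi_+$ for all but countably many $\alpha$. If all noises are Gaussian, then $\chi_-=\chi_+=\chi$. If a node with $\chi_k=\chi$ has non-Gaussian noise, then $\chi_+<\chi$.*

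*(d) Every $\tau>\chi$ is reached within $O(M)$ iterations by sampling the nodes with $\chi_k=\chi$ at random, with any fixed positive probability, and then stopping.*

The proof is in Appendix B. For doubly stochastic weights and Gaussian noise of equal power $\sigma^2$, the floor is $\alpha\sigma^2/(2V-\alpha)$, and the random sampling of [6] attains it. At the other extreme, bounded noise at some node gives $\gamma_k\ge1$ and hence $\chi_+=0$. This agrees with the idea behind set-membership filtering [9].

### B. The Case of Observed Regressors and Equal Noise Powers

A sampler that sees $\mathbf u_k$ can push the estimates in a direction of its choice. It can then use the resulting bias to learn about the current noise. For this reason, $D$ alone is no longer a suitable potential.

Let all noises be $\mathcal N(0,1)$. Since $\mathbf u_k^{\rm T}\bar{\mathbf x}\approx e_k-v_k$, the increment of $D/2$ contains the term $\mu\sum_k\pi_k\zeta_ke_kv_k$, which the sampler can influence.

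To cancel it, we construct an auxiliary vector $\mathbf z$, of norm at most about one, from the unpredictable parts of the updates. A sampler with $B$ bits knows little about its direction. Appendix C shows that such a sampler can predict

$$
\xi_k=\mathbf u_k^{\rm T}\mathbf z-(\mathbf x_k^{\rm T}\mathbf z)\,v_k\tag{8}
$$

only by an amount $r$ slightly larger than $\sqrt{B/M}$. If $R=\bar{\mathbf x}^{\rm T}\mathbf z$, the increment of $\ln R$ therefore contains the same term with the opposite sign. It cancels in

$$
\boxed{\ \Phi=\tfrac12D+\ln(R+r).\ }\tag{9}
$$

Below the floor, the remaining drift pushes $\Phi$ upward unless $|e_k|$ is at most about $r$. Such errors occur with probability about $r$, and each lowers $\Phi$ by about $r^2/M$. A fixed decrease therefore takes about $M/r^3$ iterations.

**Result 2 (Tradeoff between time and memory).** *Assume A1–A5, and let all noises be $\mathcal N(0,\sigma^2)$. Fix $0<\tau<\chi$ and $0<b<1$, and let $B=\lfloor M^b\rfloor$.*

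*(a) If $a<(5-3b)/2$, then $\Pr\{T(\tau)\le M^a\}\to0$, uniformly over all $B$-bit samplers.*

*(b) If $a>(5-3b)/2$, some $B$-bit sampler reaches $\tau$ within $M^a$ iterations. It uses the data of a single node.*

The proofs are in Appendices C–E. The exponent does not depend on $\tau$, so a small fixed improvement over the floor costs the same power of $M$ as a large one.

### C. The Case of Unequal Noise Powers

The sampler in Result 2(b) is built from the *steering rule*

$$
\zeta_k=1\{\,|e_k|\le\eta,\quad e_k\mathbf u_k^{\rm T}\boldsymbol\theta>0,\quad \|\mathbf u_k\|^2\le2M\,\},\tag{10}
$$

where $\boldsymbol\theta$ is a unit vector, $\eta$ is small, and the other nodes do not adapt.

Suppose that $\boldsymbol\theta$ lies along the first coordinate axis. Let $y$ be the first coordinate of $\bar{\mathbf x}$, and let $Y=D-y^2$. In the limit of small $\eta$, steering at node $k$ conserves

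$$
y^2+Y+\sigma_k^2\ln Y.\tag{11}
$$

Increasing the bias $y$ therefore reduces the error in all other coordinates. Removing the bias at the same node undoes the gain. Removing it at a noisier node undoes only part of it, much as a thermodynamic cycle can exploit two different temperatures.

**Result 3 (Unequal noise powers).** *Assume A1–A5 with Gaussian noises, two of which have different variances. For every $\tau>0$, some $0$-bit sampler reaches $\tau$ within $O(M)$ iterations.*

The proof is in Appendix E. In particular, the assumption of equal powers cannot be removed from Result 2(a).

## IV. The Cost of Going Below the Floor

Table I collects the results for Gaussian noise.

**Table I.** Iterations needed to attain a fixed level $\tau<\chi$ under A1–A5.

| Current data seen | Memory | Noise powers | Iterations |
|---|---|---|---|
| Errors | Unlimited | Any | At least $e^{\kappa_0M}$ |
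| Errors and regressors | $M^b$ bits, $0<b<1$ | Equal | $M^{(5-3b)/2+o(1)}$ |
| Errors and regressors | None | Not all equal | $O(M)$ |

The ordinary convergence time of dLMS is $O(M)$. With equal noise powers, a sampler of the form (2) that goes below the floor on this time scale needs $M^{1-o(1)}$ bits, nearly as many as the filter has coefficients. A sampler with $M^{o(1)}$ bits needs at least $M^{5/2-o(1)}$ iterations.

Two remarks delimit these conclusions. First, they concern improvements that persist as $M\to\infty$. The dependence on the sampling probability in the complete-graph formula of [6] is of order $1/M$ in this regime, so it is compatible with our floors. Second, the constructions serve to show that the bounds are sharp. They use the model parameters, and the one in Result 3 raises the error temporarily.

## V. Conclusions

For long filters with independent white Gaussian regressors, the benefit of adaptive sampling depends on what the sampler sees and remembers. Under Gaussian noise, rules based on the errors cannot improve on the floor of random sampling at the best node for exponentially many iterations. Rules that also see the regressors can improve on it. With equal noise powers they are subject to a sharp tradeoff between time and memory, whereas unequal powers remove this restriction. Tapped delay lines, colored inputs, normalized updates, adaptive combination weights, and networks that grow with $M$ are not covered here.

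## Appendix A: On the Agreement Among the Nodes

When we examine iteration $n$, state variables without a time index refer to time $n-1$, while $\mathbf u_k,v_k,e_k,\zeta_k,\boldsymbol\Delta$ refer to time $n$. We write ${\rm E}_n={\rm E}\{\cdot\mid\mathcal F_{n-1}\}$. When analyzing our own randomized constructions, we add each part of the seed to the filtration only when it is used.

Let $1\le\ell\le\sqrt M$ and $\beta=\ell/\sqrt M$. Call an iteration *typical* if, for all $k,l$,

$$
|v_k|\le\ell,\qquad |\mathbf u_k^{\rm T}\mathbf u_l-M\delta_{kl}|\le\ell\sqrt M,\qquad |\mathbf u_k^{\rm T}\mathbf y|\le\ell\|\mathbf y\|
$$

for $\mathbf y\in\{\mathbf x_k,\bar{\mathbf x},\mathbf x_k-\bar{\mathbf x}\}$. In Appendix D we add the $\mathcal F_{n-1}$-measurable vector $\mathbf z$ to this list. By the Gaussian and Bernstein tail bounds, an iteration is atypical with conditional probability at most $Ke^{-\ell^2/K}$.

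**Lemma 1.** *If $\beta$ is below a suitable constant and iterations $1,\dots,n$ are typical, then, for every sampler,*

$$
\begin{aligned}
\|\mathbf x_k(n)-\bar{\mathbf x}(n)\|&\le K\beta\,(1+\|\bar{\mathbf x}(n)\|),\\
\|\boldsymbol\Delta(n)\|&\le K\beta\,(1+\|\bar{\mathbf x}(n-1)\|),
\end{aligned}\tag{12}
$$

$$
\|\boldsymbol\Delta(n)\|^2\ge(1-V\beta)\,\mu\alpha\sum_k\pi_k^2\zeta_ke_k^2.\tag{13}
$$

*Proof.* Let $\boldsymbol\Delta_i=-\mu\zeta_ie_i\mathbf u_i$. By A1, $|[\mathbf C^j]_{ik}-\pi_i|\le K\varrho^j$ for some $\varrho\in(0,1)$. Unrolling (1) gives

$$
\|\mathbf x_k(n)-\bar{\mathbf x}(n)\|\le K\sum_{j\le n}\varrho^{\,n-j}\max_i\|\boldsymbol\Delta_i(j)\|.\tag{14}
$$

Suppose inductively that the disagreement at each time $j<n$ is at most $1+\|\bar{\mathbf x}(j)\|$. Typicality then gives $\|\boldsymbol\Delta_i(j)\|\le3\alpha\beta(1+\|\bar{\mathbf x}(j-1)\|)$ for $j\le n$. Hence

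$$1+\|\bar{\mathbf x}(j)\|\ge(1-3\alpha\beta)(1+\|\bar{\mathbf x}(j-1)\|).$$

If $1-3\alpha\beta\ge\sqrt\varrho$, summing (14) yields (12), which closes the induction for small $\beta$. Finally, the Gram matrix of the current regressors has smallest eigenvalue at least $M(1-V\beta)$, which gives (13). ∎

## Appendix B: Deriving Result 1

**Properties of $\gamma_k$ and part (c).** We omit $k$ where possible. The density $p_D(e)={\rm E}\,\varphi_D(e-v)$ is positive, even, and smooth in $(D,e)$. Differentiating it gives Tweedie's formula,

$$
(\ln p_D)'(e)=-e\,g(D,e)/D.\tag{15}
$$

Since ${\rm E}\{e^2g(D,e)\}={\rm E}\{ae\}=D$, we have $\gamma(D)\ge D/(D+\sigma^2)$. Equality holds exactly when $g(D,\cdot)$ is constant. By (15), this means that $p_D$, and hence $v$, is Gaussian. This proves that $\chi_-\le\chi_+\le\chi$, with equalities for Gaussian noises.

Each $\gamma_k$ is lower semicontinuous, so the set defining $\chi_+$ is closed in $(0,\infty)$. It does not contain $\chi$ if a node with $\chi_k=\chi$ has non-Gaussian noise, and then $\chi_+<\chi$. Also, $\chi_+(\alpha)\le\chi_-(\alpha')$ whenever $\alpha<\alpha'$. Thus $\chi_-=\chi_+$ at every continuity point of the nondecreasing function $\chi_-(\alpha)$. This proves (c).

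We need two further properties.

First, $\gamma(D)/D$ is nonincreasing. Indeed, suppose that $h=\gamma(D)/D$ is finite. By (15), $f=p_D/\varphi_{1/h}$ is even and nondecreasing in $|e|$. For a standard Gaussian $G$,

$$
p_{D+t}(e)=\varphi_{1/h+t}(e)\;{\rm E}f\Big(\frac{e}{1+ht}+\sqrt{\frac{t}{1+ht}}\,G\Big).
$$

The expectation is nondecreasing in $|e|$, because $\Pr\{|y+G|>y_0\}$ is nondecreasing in $|y|$ for every $y_0$. Hence $\gamma(D+t)/(D+t)\le h$.

Second, for $t\ge0$ with $tD\le1$, completing the square and integrating (15) gives

$$
\begin{aligned}
{\rm E}\{\exp(tea)\mid a+v=e\}
&=\exp(t^2e^2D/2)\,\frac{p_D((1-tD)e)}{p_D(e)}\\
&\le\exp\{te^2[\gamma(D)+tD/2]\}.
\end{aligned}\tag{16}
$$

**Part (a).** Choose $D_1>\tau$ with $2\gamma_k(D_1)<\alpha\pi_k$ for all $k$. Then $D_1\le\chi<D_0$. By the monotonicity just proved, there is $\epsilon>0$ such that $D_1+5\epsilon<D_0$ and

$$2\gamma_k(D)\le\alpha\pi_k-\epsilon\quad\text{on }[D_1,D_1+5\epsilon].$$

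Take $\ell=\beta\sqrt M$, where $\beta$ and $s$ are small positive constants. Let $\nu$ be the first time at which the iteration is atypical or $D<D_1+\epsilon$. Define

$$
U(n)=\exp\{-sM[D(n\wedge\nu)-D_1-\epsilon]\}\;1\{\text{iterations up to }n\wedge\nu\text{ are typical}\}.
$$

Consider an iteration $n\le\nu$. If $D>D_1+4\epsilon$, then (12) gives $U(n)\le e^{-s\epsilon M}$.

Otherwise, every $\|\mathbf x_k\|^2$ lies in $[D_1,D_1+5\epsilon]$. Condition on $\mathcal F_{n-1}$ and on the current errors. The decisions are then fixed, and the regressors remain independent. Moreover, $\mathbf u_k^{\rm T}\bar{\mathbf x}$ equals $(1+O(\beta))\mathbf u_k^{\rm T}\mathbf x_k$ plus an independent centered Gaussian variable of bounded variance.

Use $D(n)-D=2\bar{\mathbf x}^{\rm T}\boldsymbol\Delta+\|\boldsymbol\Delta\|^2$ and (13), drop the typicality indicator, and apply (16). The conditional mean of $U(n)/U(n-1)$ is at most

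$$
\prod_k\exp\big\{s\alpha\pi_k\zeta_ke_k^2\,[\,2\gamma_k(\|\mathbf x_k\|^2)-\alpha\pi_k+K(\beta+s)\,]\big\}\le1.
$$

Therefore ${\rm E}\,U(N)\le(N+1)e^{-s\epsilon M}$. Before time $\nu$, all nodes have squared error at least $D_1>\tau$. It follows that

$$
\Pr\{T(\tau)\le N\}\le(N+1)e^{-s\epsilon M}+NKe^{-\beta^2M/K},
$$

which proves (a).

**Parts (b) and (d).** Take $\ell=\ln M$. While $D$ is bounded and the past iterations are typical, (5), (6), and (12) give

$$
{\rm E}_n\{D(n)-D\}=-\mu\sum_k\pi_k{\rm E}_n\big\{\zeta_ke_k^2[2g_k(\|\mathbf x_k\|^2,e_k)-\alpha\pi_k]\big\}+o(1/M).\tag{17}
$$

Also, ${\rm E}_n(D(n)-D)^2\le K/M^2$. By Doob's inequality, the martingale part of $D$ is uniformly $o(1)$ in probability over $O(M)$ iterations.

Under the sampling in (d), with probability $p$, the drift (17) is

$$-\mu p\,(D-\chi)\sum_{k:\chi_k=\chi}\pi_k(2-\alpha\pi_k)+o(1/M).$$

Thus $D$ approaches $\chi$ exponentially on the time scale $M$, which proves (d).

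For (b), fix $\chi_+<\tau_1<\min(\tau,D_0)$. For each $D\in[\tau_1,D_0+1]$, there are a node $k$ and a bounded interval $I$ such that

$$\int_Ie^2[2g_k(D,e)-\alpha\pi_k]\,p_{k,D}(e)\,de>0.$$

By continuity and compactness, there is $\epsilon>0$ with the following property. To each $\hat D\in[\tau_1,D_0+1]$ we can assign one of finitely many pairs $(k,I)$ so that the integral is at least $\epsilon$ whenever $|D-\hat D|\le\epsilon$.

The sampler waits $\lceil\sqrt M\rceil$ iterations. From then on, it sets $\hat D$ to the mean of $e_1^2-\sigma_1^2$ over the preceding $\lceil\sqrt M\rceil$ iterations. It updates the assigned node $k$ when $e_k\in I$, and stops permanently when $\hat D$ leaves $[\tau_1,D_0+1]$.

While $D$ is bounded, a typical iteration changes it by at most $K\ell^2/M$. Bernstein's martingale inequality and (12) therefore give $\hat D-D=o(1)$ uniformly, except with negligible probability. Until the sampler stops, (17) is at most $-1/(KM)$. With probability tending to one, $D$ thus stays below $D_0+o(1)$, and the sampler stops within $O(M)$ iterations with $D\le\tau_1+o(1)$. Together with (12), this proves (b). ∎

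## Appendix C: On the Variable $\xi_k$

In Appendices C and D we scale the noise variance to one and take $\ell=\ln M$.

For a vector field $\mathbf f$ on $\mathbb R^M$, let $\mathcal D\mathbf f(\mathbf u)=\mathbf u^{\rm T}\mathbf f(\mathbf u)-\operatorname{div}\mathbf f(\mathbf u)$. We use the following consequence of Meyer's inequalities [17, Sec. 1.5]. For each $p\ge2$ there is $K_p$, independent of $M$, such that every bounded $C^1$ field with bounded derivative satisfies

$$
\big({\rm E}|\mathcal D\mathbf f(\mathbf u)|^p\big)^{1/p}\le K_p\big(\sup\|\mathbf f\|+\sup\|\nabla\mathbf f\|_{\rm F}\big),\qquad \mathbf u\sim\mathcal N(\mathbf 0,\mathbf I_M).\tag{18}
$$

**Lemma 2.** *Let $S=(m,\omega,\mathbf z,\mathbf x_1,\dots,\mathbf x_V)$ be independent of the current regressors and standard Gaussian noises, and let $e_l=\mathbf u_l^{\rm T}\mathbf x_l+v_l$. Suppose that:*

- *$m$ has at most $2^B$ values, and $0\le\omega\le M$;*
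- *$\|\mathbf z\|\le2$ and $\max_l\|\mathbf x_l\|\le\ell$ whenever $\omega>0$;*
- *for some $\rho\in[M^{-1/2},1]$ and every fixed unit vector $\boldsymbol\theta$,*

$$
\Pr\{|\boldsymbol\theta^{\rm T}\mathbf z|>\rho\}\le2^{-B}e^{-4\ell^2}.\tag{19}
$$

*Then, for every fixed $\epsilon'>0$ and uniformly over binary functions $\zeta$ of $m$ and the current regressors and errors,*

$$
{\rm E}\{\omega\zeta e_k\xi_k\}\le M^{\epsilon'}\rho\;{\rm E}\{\omega\zeta|e_k|\}+\text{negligible}.
$$

*Proof.* The values of $m$ with probability below $2^{-B}e^{-\ell^2}$ have negligible total probability. So does the event $\{\omega>0,\ \max_l|e_l|>\ell^3\}$. By the Cauchy–Schwarz inequality, both can be discarded.

Fix any other value of $m$, and let ${\rm E}_m$ denote expectation over $S$ given that value. Under this conditioning, the probability in (19) is at most $e^{-3\ell^2}$. Fix also $\mathbf e\in[-\ell^3,\ell^3]^V$ and the regressors of the nodes $l\ne k$. As functions of $\mathbf u=\mathbf u_k$, define

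$$
\psi=\omega\prod_l\varphi(e_l-\mathbf u_l^{\rm T}\mathbf x_l),\qquad
H={\rm E}_m\psi+e^{-\ell^2},\qquad \mathbf F={\rm E}_m\{\psi\mathbf z\}.
$$

With $v=e_k-\mathbf u^{\rm T}\mathbf x_k$, we have $\nabla\psi=\psi v\,\mathbf x_k$. By (8),

$$
\mathcal D\mathbf F={\rm E}_m\{\psi\,\xi_k\}.\tag{20}
$$

For every unit $\boldsymbol\theta$,

$${\rm E}_m\{\psi(\boldsymbol\theta^{\rm T}\mathbf z)^2\}\le\rho^2{\rm E}_m\psi+4Me^{-3\ell^2}\le\rho^2H.$$

The Cauchy–Schwarz inequality then gives, for any scalar function $y$ of $S$,

$$
\|{\rm E}_m\{\psi y\,\mathbf z\}\|^2\le\rho^2H\,{\rm E}_m\{\psi y^2\}.\tag{21}
$$

Splitting at $|v|=2\ell$ and using $\psi\le M\varphi(v)$ shows that ${\rm E}_m\{\psi v^2\}\le4\ell^2H$. Apply (21) with $y=1$, and then with $y$ equal to each coordinate of $v\mathbf x_k$. Together with a direct bound on $\nabla H={\rm E}_m\{\psi v\,\mathbf x_k\}$, this yields

$$
\|\mathbf F\|\le\rho H,\qquad \|\nabla\mathbf F\|_{\rm F}\le2\ell^2\rho H,\qquad \|\nabla H\|\le2\ell^2H.
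$$

Hence $\mathbf f=\mathbf F/H$ satisfies $\|\mathbf f\|\le\rho$ and $\|\nabla\mathbf f\|_{\rm F}\le4\ell^2\rho$. Since $\mathcal D\mathbf F=H\,\mathcal D\mathbf f-\mathbf f^{\rm T}\nabla H$, inequality (18) shows that $Z=|\mathcal D\mathbf F|/H$ has Gaussian $L^p$ norm $O(\ell^2\rho)$ for every fixed $p$. Therefore, in

$$
|\mathcal D\mathbf F|\le M^{\epsilon'}\rho H+(M+1)\,Z\,1\{Z>M^{\epsilon'}\rho\},
$$

the last term has negligible Gaussian mean.

Multiply this inequality by $\zeta|e_k|$. Integrate over the regressors with their Gaussian law and over $\mathbf e\in[-\ell^3,\ell^3]^V$ with Lebesgue measure, and then average over $m$. The product in $\psi$ is the density of $\mathbf e$ given $S$ and the regressors, so (20) gives the claim. The term $e^{-\ell^2}$ in $H$ contributes a negligible amount. ∎

## Appendix D: Deriving Result 2(a)

Condition on the seed; all estimates below are uniform in it. Let $N=\lfloor M^a\rfloor$, and choose $\epsilon>0$ so small that

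$$
r=M^{(b-1)/2+\epsilon}\to0,\qquad a+3\epsilon<(5-3b)/2.
$$

Note that $Mr^2\ge M^{2\epsilon}$. Fix $\tau<\tau_1<\tau_2<\tau_3<\chi$ and $\delta\in(0,1)$ such that $(1+\delta)\tau<\tau_1$ and $(1+\delta)\tau_2<\tau_3$. Put $\Phi_i=(\tau_i+\ln\tau_i)/2$ and $s=\ell^2$.

**Step 1: The auxiliary vector.** Start from $\mathbf z(0)=\mathbf w^{\rm o}/\sqrt{D_0}$. Let $R=\bar{\mathbf x}^{\rm T}\mathbf z$ and $Q=\|\mathbf z\|^2$, and define $\Phi$ by (9). Let $\nu$ be the first time at which the iteration is atypical, or $\Phi\le\Phi_1$, or $Q>1+\delta$.

Call iteration $n$ *active* if $n\le\nu$ and $\Phi(n-1)\le\Phi_2$. This event belongs to $\mathcal F_{n-1}$. In an active iteration, define

$$
\hat{\boldsymbol\Delta}=\boldsymbol\Delta\,1\{\text{typical}\},\qquad
\boldsymbol\Delta^\circ=\hat{\boldsymbol\Delta}-{\rm E}_n\hat{\boldsymbol\Delta},\qquad
q={\rm E}_n\|\hat{\boldsymbol\Delta}\|^2+M^{-10},
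$$

$$
\lambda=\frac1{R+r},\qquad \kappa=\frac{\lambda^2q}{2},\qquad
\mathbf z^+=(1-\kappa)\mathbf z+\lambda\boldsymbol\Delta^\circ.\tag{22}
$$

In all other iterations, let $\lambda=0$ and $\mathbf z^+=\mathbf z$. Finally, set $\mathbf z(n)=\pm\mathbf z^+$, with the sign chosen so that $R(n)\ge0$.

Consider an active iteration. From $\Phi\le\Phi_2$ and $R\ge0$ we get $D\le K\ell$. Also $R^2\le(1+\delta)\tau_2$, since otherwise both $D\ge R^2/Q$ and $R^2$ would exceed $\tau_2$. Hence

$$
1/\tau_3\le\lambda^2\le M^{1-2\epsilon}.\tag{23}
$$

By Lemma 1, $\|\hat{\boldsymbol\Delta}\|\lesssim M^{-1/2}$ and $\|\mathbf x_k-\bar{\mathbf x}\|\lesssim M^{-1/2}$. Thus $q\lesssim1/M$ and $\kappa\lesssim M^{-2\epsilon}$.

For an $\mathcal F_{n-1}$-measurable unit vector $\boldsymbol\theta$, put $G=\max_k|\mathbf u_k^{\rm T}\boldsymbol\theta|$. By (13), $|\boldsymbol\theta^{\rm T}\hat{\boldsymbol\Delta}|\le KG\|\hat{\boldsymbol\Delta}\|/\sqrt M$. Splitting at $G=\ell$, we obtain

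$$
{\rm E}_n(\boldsymbol\theta^{\rm T}\hat{\boldsymbol\Delta})^2\lesssim\frac qM,\qquad
\|{\rm E}_n\hat{\boldsymbol\Delta}\|^2\lesssim\frac qM,\qquad
|\boldsymbol\theta^{\rm T}\boldsymbol\Delta^\circ|\lesssim\frac{1+G}{M}.\tag{24}
$$

By typicality, the inner products of $\hat{\boldsymbol\Delta}$ and $\boldsymbol\Delta^\circ$ with $\bar{\mathbf x}$ and $\mathbf z$ are $\lesssim1/M$ in absolute value.

**Step 2: The norm of $\mathbf z$.** In an active iteration,

$$
Q(n)-Q=-(2\kappa-\kappa^2)Q+2(1-\kappa)\lambda\,\mathbf z^{\rm T}\boldsymbol\Delta^\circ+\lambda^2\|\boldsymbol\Delta^\circ\|^2.
$$

By Step 1, this increment is $\lesssim M^{-2\epsilon}$ in absolute value, and its conditional second moment is $\lesssim\kappa M^{-2\epsilon}$.

If $Q\ge1+\delta/3$, its conditional mean is at most $-\kappa\delta/2$, so ${\rm E}_ne^{s(Q(n)-Q)}\le1$. If $Q<1+\delta/3$, then $Q(n)\le1+\delta/2$. Inactive iterations leave $Q$ unchanged. Consequently,

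$${\rm E}\,e^{s(Q(N)-1-\delta)}\le(N+1)e^{-s\delta/2}.$$

Since $Q$ is constant after $\nu$, the probability that it exceeds $1+\delta$ by time $N$ is negligible.

**Step 3: The direction of $\mathbf z$.** Fix a unit vector $\boldsymbol\theta$, and let $t=M^{(1+b)/2+\epsilon/4}$. In an active iteration, $Z=\pm t\lambda\boldsymbol\theta^{\rm T}\boldsymbol\Delta^\circ$ is centered, and (24) gives

$$|Z|\lesssim M^{-3\epsilon/4}(1+G),\qquad {\rm E}_nZ^2\lesssim\kappa t^2/M.$$

Use $e^Z\le1+Z+Z^2$ on $\{G\le\ell\}$. The complement contributes a negligible amount, which is absorbed because $\kappa\ge M^{-11}$. Thus ${\rm E}_ne^Z\le e^{\kappa A}$ for a deterministic $A$ with $t^2/M\le A\lesssim t^2/M$.

Write $y=t\boldsymbol\theta^{\rm T}\mathbf z$. The sign change does not affect the hyperbolic cosine, and $\ln\cosh$ is convex and vanishes at zero. Hence

$$
{\rm E}_n\cosh(t\boldsymbol\theta^{\rm T}\mathbf z(n))\le(\cosh y)^{1-\kappa}e^{\kappa A}\le\cosh y+e^A.
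$$

The final bound also holds in inactive iterations. Since $\mathbf z(0)$ is uniform on the unit sphere, the initial expectation is at most $e^{t^2/(2M)}$. Therefore ${\rm E}\cosh(t\boldsymbol\theta^{\rm T}\mathbf z(n))\le(n+1)e^A$.

Let $\rho=rM^{-\epsilon/2}$. Then $t\rho=M^{b+3\epsilon/4}$, whereas $A\lesssim M^{b+\epsilon/2}$ and $B\le M^b$. Markov's inequality shows that $\mathbf z(n)$ satisfies (19) for every $n\le N$.

**Step 4: The increment of $\Phi$.** In an active iteration, set

$$
\begin{aligned}
X'&=\bar{\mathbf x}^{\rm T}\hat{\boldsymbol\Delta}+\tfrac12\|\hat{\boldsymbol\Delta}\|^2,\\
X&=\lambda\big[(\bar{\mathbf x}+\hat{\boldsymbol\Delta})^{\rm T}\mathbf z^+-R\big]\\
&=(1-\kappa)\lambda\,\mathbf z^{\rm T}\hat{\boldsymbol\Delta}-\kappa\lambda R+\lambda^2\bar{\mathbf x}^{\rm T}\boldsymbol\Delta^\circ+\lambda^2\hat{\boldsymbol\Delta}^{\rm T}\boldsymbol\Delta^\circ.
\end{aligned}
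$$

Step 1 and $\lambda R\le1$ give

$$
|X|+|X'|\lesssim M^{-2\epsilon},\qquad {\rm E}_n\{X^2+X'^2\}\lesssim\kappa M^{-2\epsilon},
$$

$$
{\rm E}_nX\ge{\rm E}_n\{\lambda\mathbf z^{\rm T}\hat{\boldsymbol\Delta}+\lambda^2\|\hat{\boldsymbol\Delta}\|^2\}-(1+o(1))\kappa.
$$

If the iteration is typical, then $\Phi(n)-\Phi\ge X'+\ln(1+X)$, because the sign change can only increase $R$. A second-order expansion yields

$$
{\rm E}_n\big\{e^{-s(\Phi(n)-\Phi)}1\{\text{typical}\}\big\}\le1-s\,{\rm E}_nW+M^{-7},\tag{25}
$$

where

$$
W=(\bar{\mathbf x}+\lambda\mathbf z)^{\rm T}\hat{\boldsymbol\Delta}+\tfrac12\big[1+(1-o(1))\lambda^2\big]\|\hat{\boldsymbol\Delta}\|^2.
$$

The cancellation described in Sec. III-B is the exact identity

$$
\mathbf u_k^{\rm T}(\bar{\mathbf x}+\lambda\mathbf z)=e_k+\lambda\xi_k-\mathbf u_k^{\rm T}(\mathbf x_k-\bar{\mathbf x})+\lambda\big[(\mathbf x_k-\bar{\mathbf x})^{\rm T}\mathbf z-r\big]v_k.
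$$

In a typical iteration, its last two terms are $\lesssim\lambda r$ in absolute value. Moreover, (4) and (23) give

$$
\tfrac12\alpha\pi_k(1+\lambda^2)-1=\tfrac12\alpha\pi_k(\lambda^2-1/\chi_k)\ge2\epsilon_0\lambda^2
$$

for a constant $\epsilon_0>0$. Using (5) and (13), we conclude that

$$
W\ge1\{\text{typical}\}\;\mu\sum_k\pi_k\zeta_k\big[\epsilon_0\lambda^2e_k^2-Lr\lambda|e_k|-\lambda e_k\xi_k\big]\tag{26}
$$

for a deterministic $L\lesssim1$.

**Step 5: The barrier.** Define

$$
U(n)=e^{-s[\Phi(n\wedge\nu)-\Phi_1]}\;1\{\text{iterations up to }n\wedge\nu\text{ are typical}\}.
$$

By A5, $U(0)$ is negligible. Let $U'=U(n-1)\,1\{n\text{ is active}\}$, so that $0\le U'\le1$.

By Steps 1 and 3, Lemma 2 applies with $m=m(n-1)$, $\omega=\lambda U'$, and $\epsilon'=\epsilon/2$. The indicator in (26) can be removed at negligible cost by the Cauchy–Schwarz inequality. We obtain

$$
{\rm E}\{U'W\}\ge\mu\sum_k\pi_k{\rm E}\big\{U'\zeta_k[\epsilon_0\lambda^2e_k^2-(L+1)r\lambda|e_k|]\big\}-\text{negligible}.
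$$

The bracket is at least $-(L+1)^2r^2/(4\epsilon_0)$. It is negative only if $|e_k|<(L+1)r/(\epsilon_0\lambda)$. Given $\mathcal F_{n-1}$, the density of $e_k$ is at most $\varphi(0)$, so this event has conditional probability $\lesssim r$. By (25), the active case increases ${\rm E}\,U$ by $\lesssim r^3/M$ per iteration.

Now consider a typical inactive iteration $n\le\nu$, so that $\Phi>\Phi_2$. If $D\ge\ell^2$, then (12) gives $\Phi(n)\ge\ell^2/4+\ln r>\Phi_2$. If $D<\ell^2$, then $D$ and $R$ change by $\lesssim1/M$, which is $o(r)$, so $\Phi(n)\ge\Phi_2-o(1)$. In both cases $U(n)$ is negligible. Summing over $n$,

$$
{\rm E}\,U(N)\lesssim(N+1)\,r^3/M,
$$

which tends to zero by the choice of $\epsilon$.

Finally, $T(\tau)\ge\nu$. Otherwise, at time $T(\tau)$, (12) would give $D\le\tau+o(1)$ and $(R+r)^2\le(1+\delta)\tau+o(1)$. This would imply $\Phi<\Phi_1$, a contradiction.

By Step 2 and the bound on atypical iterations, $\nu\le N$ implies $U(N)\ge1$ outside a negligible event. Markov's inequality completes the proof. ∎

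## Appendix E: Obtaining the Samplers of Results 2(b) and 3

Define

$$
\boldsymbol\Sigma_k(\mathbf x)=\mathbf I_M-\frac{\mathbf x\mathbf x^{\rm T}}{\|\mathbf x\|^2+\sigma_k^2},\qquad
\mathbf h_k(\mathbf x,\boldsymbol\theta)=\frac{\varphi(0)^2\,\boldsymbol\Sigma_k\boldsymbol\theta}{\sqrt{(\|\mathbf x\|^2+\sigma_k^2)\,\boldsymbol\theta^{\rm T}\boldsymbol\Sigma_k\boldsymbol\theta}}.
$$

On any fixed ball, $\mathbf h_k$ is bounded and Lipschitz in $\mathbf x$, uniformly in $M$ and in the unit vector $\boldsymbol\theta$. There, $\mathbf x^{\rm T}\mathbf h_k$ equals $\mathbf x^{\rm T}\boldsymbol\theta$ times a factor in $[1/K,K]$.

**Lemma 3.** *Let the noises be Gaussian. Suppose that all updates follow (10), with the same $\eta\in[1/M,1]$ and with $k$ and $\boldsymbol\theta$ determined by the past. Then $\|\boldsymbol\Delta\|$ and all $\|\mathbf x_l-\bar{\mathbf x}\|$ are at most $K\eta/\sqrt M$. While $\bar{\mathbf x}$ lies in a fixed ball, each steering iteration satisfies*

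$$
\begin{gathered}
\|{\rm E}_n\boldsymbol\Delta+\mu\pi_k\eta^2\mathbf h_k(\bar{\mathbf x},\boldsymbol\theta)\|\le K\eta^3/M,\\
{\rm E}_n\|\boldsymbol\Delta\|^2\le K\eta^3/M,\qquad
{\rm E}_n(\mathbf y^{\rm T}\boldsymbol\Delta)^2\le K\eta^3\|\mathbf y\|^2/M^2
\end{gathered}\tag{27}
$$

*for every $\mathbf y$ determined by the past. The constants do not depend on $\eta$.*

*Proof.* The first assertions follow from (10) and (14). Given the past, write

$$\mathbf u_k=\frac{\mathbf x_ke_k}{\|\mathbf x_k\|^2+\sigma_k^2}+\mathbf g,$$

where $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_k(\mathbf x_k))$ is independent of $e_k$. Since $\Pr\{|e_k|\le\eta\}\le K\eta$, the second-moment bounds follow.

Dropping the norm condition in (10) changes the mean by an exponentially small amount. For $0<|e_k|\le\eta$, the formula for a Gaussian mean over a half-space gives

$$
{\rm E}_n\big\{\mathbf u_k1\{e_k\mathbf u_k^{\rm T}\boldsymbol\theta>0\}\mid e_k\big\}
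=\operatorname{sgn}(e_k)\,\frac{\varphi(0)\,\boldsymbol\Sigma_k\boldsymbol\theta}{\sqrt{\boldsymbol\theta^{\rm T}\boldsymbol\Sigma_k\boldsymbol\theta}}+O(\eta)
$$

in Euclidean norm. Also,

$${\rm E}_n\big\{|e_k|1\{|e_k|\le\eta\}\big\}=\frac{\varphi(0)\,\eta^2}{\sqrt{\|\mathbf x_k\|^2+\sigma_k^2}}+O(\eta^4).$$

Combining these relations, and replacing $\mathbf x_k$ with $\bar{\mathbf x}$ by the Lipschitz property, proves the bound on the mean. ∎

**Proof of Result 2(b).** Choose $0<b'<b$ with $a>(5-3b')/2$. Let $J=\lceil M^{b'}\rceil$ and $\eta=\eta_0\sqrt{J/M}$, where $\eta_0$ is a small constant. The sampler uses node 1 and works in epochs. In each epoch it does the following.

1. It takes from the seed a new, uniformly distributed $J\times M$ matrix $\mathbf P$ with orthonormal rows.
2. For $L_0M$ iterations it makes no update and computes the average $\mathbf y$ of $e_1\mathbf P\mathbf u_1$. Here $L_0$ is a large integer constant.
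3. For $M$ iterations it applies (10) with $\boldsymbol\theta=\mathbf P^{\rm T}\mathbf y/\|\mathbf y\|$. If $\mathbf y=\mathbf 0$, it uses the first row of $\mathbf P$.

The running sums are rounded to multiples of $M^{-3}$ and clipped at $\pm M^3$. This takes $O(J\ln M)=o(B)$ bits.

Suppose that an epoch starts at $\bar{\mathbf x}=\mathbf x$, with $\tau/2\le\|\mathbf x\|^2\le D_0+1$, and condition on that past. During the second stage the centroid is constant. Given $\mathbf P$, the averaged terms are independent, have second moment at most $KJ$, and have means within $K/\sqrt M$ of $\mathbf P\mathbf x$. Including the effects of rounding and clipping,

$$
{\rm E}\|\mathbf y-\mathbf P\mathbf x\|\le K\sqrt{J/(L_0M)}+K/\sqrt M.
$$

We have ${\rm E}\|\mathbf P\mathbf x\|^2=J\|\mathbf x\|^2/M$, and the fourth moment is at most three times the square of this value. Hölder's inequality gives ${\rm E}\|\mathbf P\mathbf x\|\ge\frac12\|\mathbf x\|\sqrt{J/M}$. Since $\boldsymbol\theta^{\rm T}\mathbf x\ge\|\mathbf P\mathbf x\|-2\|\mathbf y-\mathbf P\mathbf x\|$, a sufficiently large $L_0$ ensures that

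$$
{\rm E}\{\mathbf x^{\rm T}\mathbf h_1(\mathbf x,\boldsymbol\theta)\}\ge K^{-1}\sqrt{J/M}.\tag{28}
$$

For the analysis, freeze the process if $D$ exceeds $D_0+2$. By (27), the change of $D$ in the third stage is a drift of size at most $K\eta^2$ plus a martingale of variance at most $K\eta^3/M$. Freezing therefore has probability at most $K\eta^3/M$ in this epoch.

Throughout the stage, (27) also gives ${\rm E}\|\bar{\mathbf x}-\mathbf x\|\le K\eta^{3/2}$. By (27), (28), and the Lipschitz property, the change $\Delta D$ over the epoch satisfies

$$
{\rm E}\,\Delta D\le-K^{-1}\eta^2\sqrt{J/M}+K\eta^3\le-\eta^3,\qquad
{\rm E}(\Delta D)^2\le K(\eta^4+\eta^3/M),
$$

provided that $\eta_0$ is small enough.

Over $\lceil2D_0\eta^{-3}\rceil$ epochs, the accumulated variance and the total freezing probability both tend to zero. By Doob's inequality, with probability tending to one, one of these epochs starts with $D<\tau/2$ before any starts with $D>D_0+1$.

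To detect this, the sampler also averages $e_1^2-\sigma^2$ during the second stage, and stops permanently if the average is at most $3\tau/4$. Except with negligible probability, all these averages are within $o(1)$ of $D$. The sampler thus reaches $\tau$ within $O(M\eta^{-3})=O(M^{(5-3b')/2})$ iterations. ∎

**Proof of Result 3.** Label the nodes so that $\sigma_1<\sigma_2$, and let $\mathbf i$ be the first coordinate vector. Write $y=\mathbf i^{\rm T}\mathbf x$ and $Y=\|\mathbf x\|^2-y^2$. Up to a common positive factor, which is bounded above and below on bounded sets, the flow $\dot{\mathbf x}=\mathbf h_k(\mathbf x,\mathbf i)$ is

$$
\dot y=Y+\sigma_k^2,\qquad \dot Y=-2yY.
$$

It conserves (11).

Start at $(y,Y)=(0,D_0)$, and follow the flow of node 1 until $y=y_*$. This takes a finite time $t_1$, and the final value $Y_*$ tends to zero as $y_*\to\infty$. Then follow the flow of node 2 backward until $y=0$, which takes a finite time $t_2$. By (11), the final squared norm $Y_{\rm f}$ satisfies

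$$
Y_{\rm f}+\sigma_2^2\ln Y_{\rm f}=D_0+\sigma_1^2\ln D_0+(\sigma_2^2-\sigma_1^2)\ln Y_*.
$$

The right-hand side tends to $-\infty$ as $y_*\to\infty$. Fix $y_*$ so that $Y_{\rm f}<\tau/2$. The times $t_1$ and $t_2$ do not depend on $M$.

For a small constant $\eta$, the sampler applies (10) at node 1 with $\boldsymbol\theta=-\mathbf i$ for $\lceil t_1/(\mu\pi_1\eta^2)\rceil$ iterations. It then applies (10) at node 2 with $\boldsymbol\theta=\mathbf i$ for $\lceil t_2/(\mu\pi_2\eta^2)\rceil$ iterations, and stops. It needs no state and runs for $O(M)$ iterations.

Stop the analysis when $\bar{\mathbf x}$ leaves a fixed ball that contains the two flow segments with unit margin. By (27), the centroid follows an Euler scheme for these flows, perturbed by a total drift error of at most $K\eta$ and by a martingale $\mathbf Z(n)$.

The compensator of $\|\mathbf Z(n)\|^2$ is at most $K\eta$. By Lemma 3, the increments of $\|\mathbf Z(n)\|^2$ have conditional variance at most $K\eta^3(1+\|\mathbf Z\|^2)/M^2$. Doob's inequality gives $\sup_n\|\mathbf Z(n)\|^2\le K\eta+o(1)$ in probability.

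By A5, the first coordinate of $\mathbf w^{\rm o}$ tends to zero in probability. Gronwall's inequality therefore bounds the distance between the centroid and the flow by $K\sqrt\eta+o(1)$, with $K$ independent of $\eta$. For sufficiently small $\eta$, with probability tending to one, the centroid remains in the ball and ends with $D<3\tau/4$. Lemma 3 extends the bound $\tau$ to every node. ∎

## References

[1] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[3] D. G. Tiglea, R. Candido, and M. T. M. Silva, "A low-cost algorithm for adaptive sampling and censoring in diffusion networks," arXiv:2008.02624, 2020.

[4] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," arXiv:1507.07536, 2015.

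[5] P. S. R. Diniz, "On data-selective adaptive filtering," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[6] D. G. Tiglea, R. Candido, and M. T. M. Silva, "On the impact of random node sampling on adaptive diffusion networks," arXiv:2403.17323, 2024.

[7] S.-Y. Tu and A. H. Sayed, "On the influence of informed agents on learning and adaptation over networks," arXiv:1203.1524, 2012.

[8] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks," Parts I–III, *IEEE Trans. Signal Process.*, vol. 63, 2015.

[9] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Process. Lett.*, vol. 5, 1998.

[10] T. Y. Al-Naffouri and A. H. Sayed, "Adaptive filters with error nonlinearities: Mean-square analysis and optimum design," *EURASIP J. Appl. Signal Process.*, 2001.

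[11] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," in *Proc. ICLR*, 2024.

[12] H. Cui, F. Mignacco, and F. Mori, "Towards optimal selection schedules for online active learning," arXiv:2610.23477, 2026.

[13] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. IEEE FOCS*, 2016.

[14] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. ACM STOC*, 2019.

[15] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks," Parts I and II, *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.
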